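# The Price of Age-Agnostic Scheduling in Semi-Markov Status Update Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much Age of Information (AoI) is lost by a scheduler that reads neither timestamps nor a clock. The setting is a semi-Markov status update system whose step durations have finite second moments. A central scheduler knows the model and observes a record of discrete events, which is assumed to identify the epoch at which each monitor's freshest packet was generated. We convert any age-aware scheduler into an age-agnostic one that produces a record with the same distribution and multiplies the average AoI of every source by at most 5. For exponential durations the factor is $1/(1-\sqrt{1-2/e})\approx 2.058$. Both constants are the best possible over the respective classes of systems, and we also find the best constant under any bound on the coefficient of variation.

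As a consequence, for a work-conserving non-preemptive server with one buffer per source, Poisson arrivals and general service times, observing only buffer occupancy costs at most a factor 6 at every load. In the heavy-traffic regime of this server, an explicit bucket scheduler is within $5/3$ of the best age-aware scheduler for any number of sources. No age-agnostic work-conserving design can guarantee less than the golden ratio $1.618\ldots$ over all service distributions.

## 1 Introduction

The AoI of a source is the time since the generation of its freshest packet at the monitor [1]. Most schedulers designed for AoI read timestamps and track these ages. Akar and Karasan [2] advocated *age-agnostic* schedulers, which decide from the source indices of the waiting packets alone. They analyzed a two-source work-conserving server with Single-Buffer Per-Source Queueing (SBPSQ), and derived probabilistic and bucket-based schedulers from its heavy-traffic limit. Their numerical comparisons are among age-agnostic schemes.

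This leaves open how much is given up by being age-agnostic. We call the worst-case ratio between the best age-agnostic and the best age-aware weighted average AoI the *price* of age-agnostic scheduling. Existing guarantees compare one scheduler with a lower bound derived for one model, and the guarantees for unequal service times and random arrivals let the server idle. Here we compare the two classes of schedulers directly, in a way that preserves work conservation and every other constraint on the sequence of events.

The paper makes three contributions.

- **Exact price.** Consider semi-Markov systems whose observed events identify packet generation epochs. Their price is exactly 5. It is exactly $1+2\gamma+2\gamma^2$, with $\gamma=c/\sqrt{1+c^2}$, when durations have coefficient of variation at most $c$. It is exactly $1/(1-\sqrt{1-2/e})$ when durations are exponential. The upper bounds do not depend on the number of sources or hops. The lower bounds use specially constructed finite-state systems and hold against every age-agnostic scheduler (Theorems 1 and 2).

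- **Work-conserving SBPSQ with Poisson arrivals.** At every load, buffer occupancy alone suffices for a factor 6 under general service times. If service is exponential and the order of all arrivals and departures is visible, a source that supplies a fraction $\alpha$ of the arrivals loses at most a factor $1+\sqrt{2\alpha}+\alpha$ (Corollary 1).

- **A nearly best possible bucket scheduler.** For one non-preemptive work-conserving server in heavy traffic with general service times, the price lies between $(1+\sqrt5)/2$ and $5/3$. A bucket scheduler that uses only two service moments achieves the upper bound (Theorem 3). If idling is permitted, the same design is within $8/3$ of the optimum at all Poisson arrival rates, without knowing them (Corollary 2).

Section 2 reviews earlier work. Section 3 determines the general price and applies it to SBPSQ. Section 4 treats heavy traffic, Section 5 evaluates the bounds, and Section 6 concludes.

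## 2 Related Work

### 2.1 Age-agnostic Schedulers

The reference [2] obtains exact age distributions for two sources with exponential service. It lists more sources and general service times as future work. The authors of [3] find the best cyclic schedule for two sources in heavy traffic, and the reference [4] builds cyclic schedules for many sources using deficit counters. The bucket rule of Section 4 is the spreading rule of [4] with random initial counters. Its rates have the square-root form known from periodic scheduling with service costs [5].

### 2.2 Guarantees against Age-aware Schedulers

Kadota and Modiano [6] prove a factor 4 for a randomized scheduler in a slotted network with Bernoulli arrivals. Saurav [7] proves a factor 3 for Poisson arrivals and general non-preemptive service, and Saurav and Vaze [8] treat more general arrivals. These randomized schedulers are not work-conserving. Zhao and Kadota [9] replace unknown ages by their conditional means in a slotted model and obtain factors of at least 3, depending on the arrival statistics. We know of no earlier bound that holds for a general class of controlled status update systems.

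### 2.3 Probabilistic Tools

The construction of Section 3.3 is an instance of tangent decoupling [10]. A sharp second-moment inequality in the direction opposite to ours appears in [11].

For nonnegative adapted variables, the sum of conditional means has $L^2$ norm at most twice that of the sum, and the constant is sharp [12, 13]. This yields the number $5=4+1$ for a single renewal cycle, and our first extremal example is of the geometric type associated with that inequality. In a network, the intervals that determine the ages overlap and need not start at stopping times. We handle this with a Lindley recursion and the squaring argument of Kingman [14].

Inequality (12) is a stationary analogue of the single-machine scheduling inequalities of [15]. All inequalities that we need are proved below.

## 3 Age-agnostic Scheduling in Semi-Markov Systems

### 3.1 System Model

The system has $N$ sources and evolves in steps $k=1,2,\ldots$. In step $k$, the scheduler takes an action $U_k$. The system returns an *outcome* $O_k$ from a finite set, together with *timing data* $\Xi_k$. The timing data contain the step duration $S_k\ge0$ and possibly more, such as arrival instants within the step. Write
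$$t_k=S_1+\dots+S_k,\qquad H_k=(U_1,O_1,\ldots,U_k,O_k),$$
with $t_0=0$. We call $H_k$ the *record*, and we make two assumptions.

**(A1) Semi-Markov property.** The admissible actions form a finite set determined by $H_{k-1}$. Given the entire past and $U_k$, the law of $(O_k,\Xi_k)$ depends only on $(H_{k-1},U_k)$. Under this law, $S_k$ has a finite second moment and a mean bounded away from zero.

**(A2) Visible order.** During step $k$, the freshest source-$i$ packet at its monitor was generated at $t_{g_i(k)}$, where the index $g_i(k)\in\{0,\ldots,k-1\}$ is a function of $H_k$.

Thus the record tells at which event a packet was generated, but not how long ago.

An *age-aware* scheduler may use the record, all past timing data and private randomness. An *age-agnostic* scheduler may use only the record and private randomness. Both know the model.

### 3.2 Definitions of Average AoI and Variance Rate

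Let $\Delta_i(t)$ be the AoI process of source $i$, with $\Delta_i(0)=0$. For a scheduler $\pi$, define
$$\tau_n=E[t_n],\qquad I_i^\pi(n)=E\int_0^{t_n}\Delta_i(t)\,dt,\qquad \Delta_i^\pi=\limsup_{n\to\infty}\frac{I_i^\pi(n)}{\tau_n}.$$
The weighted average AoI is $W^\pi=\sum_i\omega_i\Delta_i^\pi$, where the weights are positive and sum to one.

Let $s_k$ and $v_k$ be the mean and variance of $S_k$ given $H_k$. By (A1), they are functions of the record that do not depend on the scheduler. Define the *variance rate*
$$V^\pi=\limsup_{n\to\infty}\frac{1}{2\tau_n}E\sum_{k\le n}v_k .$$
Each step adds at least $S_k^2/2$ to the area under every age curve. Hence $V^\pi\le\Delta_i^\pi$ for all $i$.

### 3.3 The Shadow Scheduler

Given an age-aware scheduler $\pi$, define its *shadow* $\hat\pi$ as follows. After observing $O_k$, the shadow draws fictitious timing data from the conditional law of $\Xi_k$ given $H_k$. It passes the true outcome and the fictitious data to $\pi$, and takes the action that $\pi$ returns.

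The shadow is age-agnostic. By induction on $k$, its record and fictitious data have the same joint law as the record and true data under $\pi$. The two schedulers therefore have the same $\tau_n$, the same throughputs, and the same expected value of any cost determined by the record.

Put
$$\theta=\sqrt{1-2/e},\qquad C_{\exp}=\frac1{1-\theta}=2.0577\ldots$$

**Theorem 1.** *Assume (A1) and (A2). For every age-aware scheduler $\pi$, the following hold for all sources $i$ simultaneously.*

*(a) In general,*
$$\Delta_i^{\hat\pi}\le\Delta_i^\pi+2\sqrt{V^\pi\Delta_i^\pi}+2V^\pi\le5\,\Delta_i^\pi. \tag{1}$$

*(b) If each $S_k$, given $(H_{k-1},U_k)$, has coefficient of variation at most $c$, then*
$$\Delta_i^{\hat\pi}\le(1+2\gamma+2\gamma^2)\Delta_i^\pi,\qquad \gamma=c/\sqrt{1+c^2}.$$

*(c) If each $S_k$, given $H_k$, is exponential, then $\Delta_i^{\hat\pi}\le C_{\exp}\Delta_i^\pi$.*

*Proof.* Fix $i$ and $n$. Unless indicated otherwise, expectations are under $\pi$ and sums run over $k\le n$. Define
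$$a_k=\sum_{g_i(k)<j<k}S_j,\qquad \bar a_k=\sum_{g_i(k)<j<k}s_j .$$
The area under the age curve in step $k$ is $a_kS_k+S_k^2/2$.

Let $\mathcal G_k$ be generated by $H_k$, the earlier timing data and the scheduler's randomness. Given $\mathcal G_k$, the variable $a_k$ is known, and $S_k$ has mean $s_k$ and variance $v_k$. Hence
$$I_i^\pi(n)=E\sum\Big(a_ks_k+\frac{s_k^2+v_k}2\Big). \tag{2}$$

Under $\hat\pi$, no later action or outcome uses the true timing data. Given the whole record, the true durations are therefore independent, with means $s_k$ and variances $v_k$. Since the record has the same law under both schedulers,
$$I_i^{\hat\pi}(n)=E\sum\Big(\bar a_ks_k+\frac{s_k^2+v_k}2\Big). \tag{3}$$

For $C>1$, introduce the auxiliary queue
$$Q_0=0,\qquad Q_k=(Q_{k-1}+s_k-CS_k)^+ .$$
Unrolling the recursion gives $Q_k=\max_{0\le g\le k}\sum_{g<j\le k}(s_j-CS_j)$. Whatever the value of $g_i(k)$, it follows that
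$$\bar a_k\le Ca_k+Q_{k-1}. \tag{4}$$
The queue does not depend on $i$ or on the indices $g_i(k)$. It remains to bound $E\sum s_kQ_{k-1}$.

(a) Take $C=1+\varepsilon$. Dropping the positive part gives
$$E[Q_k^2\mid\mathcal G_k]\le(Q_{k-1}-\varepsilon s_k)^2+(1+\varepsilon)^2v_k .$$
Take expectations, sum over $k$, and use $E[Q_n^2]\ge0$ to obtain
$$E\sum s_kQ_{k-1}\le\frac\varepsilon2E\sum s_k^2+\frac{(1+\varepsilon)^2}{2\varepsilon}E\sum v_k .$$
Together with (2)–(4), this yields
$$I_i^{\hat\pi}(n)\le(1+\varepsilon)I_i^\pi(n)+\Big(2+\frac1\varepsilon\Big)\frac12E\sum v_k .$$
Divide by $\tau_n$, let $n\to\infty$, and take the infimum over $\varepsilon>0$. This gives the first inequality in (1). The second follows from $V^\pi\le\Delta_i^\pi$.

(b) By the law of total variance,
$$E[v_k]\le E[\operatorname{Var}(S_k\mid H_{k-1},U_k)]\le\gamma^2E[S_k^2].$$
Thus $V^\pi\le\gamma^2\Delta_i^\pi$, and (1) applies.

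(c) Take $C=C_{\exp}$, so that $C-1=C\theta$. A unit exponential variable $\xi$ satisfies
$$E[(1-\xi)^+]=1/e,\qquad E[((1-\xi)^+)^2]=\theta^2. \tag{5}$$
For $x\ge0$, let
$$\psi(x)=E[((x+1-C\xi)^+)^2]-x^2 .$$
This function is concave, since $\psi''(x)=2\Pr\{C\xi<x+1\}-2\le0$. By (5), $\psi(C-1)=0$ and $\psi'(C-1)=-\kappa$, where $\kappa=2C(\theta-1/e)>0$. Bounding $\psi$ by its tangent at $C-1$ gives
$$E[Q_k^2-Q_{k-1}^2\mid\mathcal G_k]=s_k^2\,\psi(Q_{k-1}/s_k)\le\kappa\big((C-1)s_k^2-s_kQ_{k-1}\big).$$
Summing shows that $E\sum s_kQ_{k-1}\le(C-1)E\sum s_k^2$. Since $v_k=s_k^2$, relations (2)–(4) give
$$I_i^{\hat\pi}(n)\le C\,E\sum(a_ks_k+s_k^2)=C\,I_i^\pi(n).\qquad\blacksquare$$

Formula (3) holds for every age-agnostic scheduler, with the expectation taken over its own record. It involves only outcome probabilities and two conditional moments of the durations. By Theorem 1, these data also determine the age-aware optimum up to a factor 5.

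### 3.4 Extremal Systems

An age-agnostic scheduler need not be a shadow, so another design might improve the constants. The next theorem excludes this.

**Theorem 2.** *For every $c>0$ and $\delta>0$, there is a finite-state single-source system satisfying (A1) and (A2), whose durations have coefficient of variation $c$, and an age-aware scheduler $\pi$, such that every age-agnostic scheduler has average AoI at least*
$$(1+2\gamma+2\gamma^2-\delta)\Delta_1^\pi .$$
*The same holds for exponential durations with the factor $C_{\exp}-\delta$. Hence the constants $5$, $1+2\gamma+2\gamma^2$ and $C_{\exp}$ in Theorem 1 are the best possible.*

*Proof.* We first turn an adaptive rule into a system, and then choose the rule.

*Construction.* Let $\xi_1,\xi_2,\ldots$ be i.i.d. and nonnegative, with mean 1 and variance $c^2$. A *route* is a finite sequence of positive numbers $(\sigma_1,\ldots,\sigma_\ell)$. A *trip* along this route consists of steps with durations $\sigma_j\xi_j$. A *rule* decides, from the earlier durations of the trip, whether to stop and otherwise which $\sigma_j$ comes next.

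Consider a rule that produces finitely many routes $r$, with probabilities $p_r>0$. Set $\sigma_j=0$ after it stops, and write
$$A_j=\sum_{l\le j}\sigma_l,\qquad X_j=\sum_{l\le j}\sigma_l\xi_l .$$
Under the rule, the second moment of the trip duration is
$$D=E\sum_j\big((1+c^2)\sigma_j^2+2\sigma_jX_{j-1}\big).$$
If the route is instead drawn from $(p_r)$ independently of the durations, the second moment is
$$\hat D=E\sum_j\big((1+c^2)\sigma_j^2+2\sigma_jA_{j-1}\big).$$

Now build a system that operates in frames of $M$ trips. Starting a trip delivers a fresh packet instantly. Every frame must use route $r$ exactly $M_r$ times, where $\sum_rM_r=M$ and $M_r/M\to p_r$ as $M\to\infty$.

An action specifies whether a new trip starts and the mean of the next step. It is admissible if the quotas can still be met. Outcomes are trivial. The state consists of the unused quotas and the current partial route, so the system is finite-state and satisfies (A1) and (A2).

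The number of steps in a frame and its expected duration are the same for all schedulers. The routes chosen by any age-agnostic scheduler are independent of the variables $\xi_j$. Its expected area per frame is therefore $M\hat D/2+o(M)$.

Let $\pi$ follow the rule until some quota is filled, which takes $L$ trips, and then complete the frame in a fixed order. The law of large numbers gives $E[L]=M-o(M)$. By Wald's identity, the expected area per frame is
$$E[L]\,D/2+O(M-E[L])=MD/2+o(M).$$
The ratio of average ages thus tends to $\hat D/D$.

*Given coefficient of variation.* Let $\xi_j=0$ with probability $\gamma^2$, and let $\xi_j=1/(1-\gamma^2)$ otherwise. Take $\sigma_j=\gamma^{1-j}$, and stop at the first nonzero duration or after $n$ steps.

Step $j$ is reached with probability $\gamma^{2(j-1)}$, and then $X_{j-1}=0$. Hence
$$D=\frac n{1-\gamma^2},\qquad \hat D=D+2\sum_{j=1}^n\sum_{l=1}^{j-1}\gamma^l=D+\frac{2n\gamma}{1-\gamma}-O(1).$$
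The ratio tends to $1+2\gamma(1+\gamma)$ as $n\to\infty$. This limit tends to 5 as $c\to\infty$.

*Exponential durations.* Let $C=C_{\exp}$, and use the following rule for at most $n$ steps:
$$\sigma_1=1,\qquad \sigma_{j+1}=\sigma_j(1-\xi_j)^+/\theta .$$
By (5), $E[\sigma_j^2]=1$ and $E[\sigma_j]=(e\theta)^{1-j}$ for $j\le n$, where $e\theta>1$. Whenever $\sigma_{j+1}>0$,
$$(C-1)(\sigma_{j+1}-\sigma_j)=\sigma_j-C\sigma_j\xi_j .$$
Summing gives $A_{j-1}=CX_{j-1}+(C-1)(\sigma_j-1)$ on the event $\{\sigma_j>0\}$. Therefore
$$\hat D=CD-2(C-1)\sum_{j\le n}E[\sigma_j]=CD-O(1).$$
Since $D\ge2n$, the ratio tends to $C$.

To obtain finitely many routes, round $\xi_j$ up to a grid when computing $\sigma_{j+1}$. For fixed $n$, dominated convergence shows that $D$ and $\hat D$ approach the values above as the grid is refined. $\blacksquare$

### 3.5 Per-source Queueing with Random Arrivals

We return to the server of [2], now with $N$ sources. Source $i$ generates packets according to a Poisson process of rate $\lambda_i$, and $\lambda=\sum_i\lambda_i$. Each source has one buffer, which holds its freshest waiting packet. Service is non-preemptive. Service times are independent, with source-dependent laws of positive mean and finite second moment.

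Every scheduler satisfies
$$\Delta_i^\pi\ge1/\lambda_i . \tag{6}$$
To see this, let $Z(t)\le\Delta_i(t)$ be the time since the last source-$i$ arrival, or since zero if there has been none. Dynkin's formula gives
$$E[Z(t_n)]=\tau_n-\lambda_iE\int_0^{t_n}Z\,dt,\qquad E[Z(t_n)^2]\le\tau_n/\lambda_i .$$
The second relation holds because the drift $2Z-\lambda_iZ^2$ is at most $1/\lambda_i$. Thus $E[Z(t_n)]=o(\tau_n)$, and the first relation proves (6).

**Corollary 1.** *Let $\pi$ be any work-conserving age-aware scheduler for this system.*

*(a) There is a work-conserving scheduler that observes only which buffers are occupied at its decision epochs, and whose average AoI is at most $5\Delta_i^\pi+1/\lambda_i\le6\Delta_i^\pi$ for every $i$.*

*(b) If service times are exponential, there is a work-conserving scheduler that observes only the order and source indices of all arrivals and departures, and whose average AoI is, for every $i$, at most*
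$$\min\Big\{C_{\exp},\ 1+\sqrt{2\lambda_i/\lambda}+\lambda_i/\lambda\Big\}\,\Delta_i^\pi .$$

*Proof.* (a) Let the steps be the services and the idle periods. The outcome of a step is the set of occupied buffers at its end. A packet that ends an idle period is first placed in its buffer. The timing data include all arrival instants within the step. Then (A1) holds, and the shadow of $\pi$ is work-conserving.

Define a *reduced age* by treating each packet as generated at the start of its service. The reduced age satisfies (A2) and is at most the true age. By Theorem 1, its average under the shadow is at most $5\Delta_i^\pi$.

The true age exceeds the reduced age by the waiting time of the last delivered packet. Under the shadow, condition on the record and all durations, and look backwards from the start of that packet's service.

In the steps after the one that filled its buffer, source-$i$ arrivals are unconditioned Poisson. In the step that filled the buffer, they are Poisson conditioned to be nonempty, or consist of one arrival at the end of an idle period. In either case the waiting time exceeds $z$ with probability at most $e^{-\lambda_iz}$. Its conditional mean is thus at most $1/\lambda_i$. Add this term and use (6).

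(b) Let the steps be the intervals between successive arrivals or departures. Then (A1) and (A2) hold, and each duration is exponential with rate at least $\lambda$. Hence $v_k=s_k^2\le s_k/\lambda$ and $V^\pi\le1/(2\lambda)$. Apply (6) and parts (a) and (c) of Theorem 1. $\blacksquare$

The proof of (b) applies unchanged to a multi-hop network of such exponential servers with fixed routes, provided that one scheduler sees the order of all events.

## 4 Heavy-traffic Regime

A shadow uses less information than the scheduler it imitates, but is no cheaper to compute. For one server in heavy traffic, a simple scheduler achieves a much smaller factor than Theorem 1 provides in general.

### 4.1 Analytical Model

In this regime, a fresh packet of every source is always available. A source-$j$ service has mean $m_j>0$ and second moment $q_j<\infty$.

We treat two variants together. In the *work-conserving* variant, services follow one another immediately. In the variant *with pauses*, the scheduler may precede each service by a pause of its chosen length, with finite mean. In both, $t_n$ is the end of the $n$th service. The decisions of an age-agnostic scheduler are now independent of the service times.

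Cut $[0,t_n]$ at the starts of source-$i$ services. Call the pieces the *gaps* of source $i$, and denote their lengths by $X$. Let $a_i(t)$ be the time elapsed in the current gap.

The age equals $a_i(t)$ except during a source-$i$ service, when it is larger by the length of the preceding gap. That service time is independent of the preceding gap, so
$$I_i^\pi(n)=\frac12E\sum_{\text{gaps}}X^2+m_i\,E[t_n-a_i(t_n)]. \tag{7}$$
If $\Delta_i^\pi<\infty$, then $E[a_i(t_n)^2]=O(\tau_n)$, and hence $E[a_i(t_n)]=o(\tau_n)$.

### 4.2 Bucket Scheduler

Take rates $f_j>0$ with $x_0=1-\sum_jf_jm_j\ge0$, where $x_0=0$ in the work-conserving variant. The scheduler $\mathrm B(f)$ keeps one bucket per source. The initial levels are independent and uniform on $[0,1]$.

At each decision, it raises every level $j$ by $f_ju$, where $u$ is the smallest amount that brings some level to 1. It then pauses for time $x_0u$, serves the source whose bucket is full, and empties that bucket.

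**Lemma 1.** *For every source $i$,*
$$\Delta_i^{\mathrm B(f)}\le m_i+\frac1{2f_i}+\frac12\sum_jf_jq_j . \tag{8}$$

*Proof.* Call the accumulated value of $u$ the virtual time. In virtual time, source $j$ is served with period $1/f_j$ and an independent uniform phase. A complete gap of source $i$ corresponds to a window of length $T=1/f_i$.

The numbers of services of the different sources in this window are independent. The number for source $j$ has mean $f_jT$ and equals $\lfloor f_jT\rfloor$ or $\lceil f_jT\rceil$. Its variance is therefore at most $f_jT$. The pauses total $x_0T$. Consequently,
$$E[X]=T,\qquad \operatorname{Var}(X)\le\sum_jf_jT\big((q_j-m_j^2)+m_j^2\big)=T\sum_jf_jq_j .$$

The $n$th service occurs at virtual time $n/\sum_jf_j+O(1)$, uniformly in the phases. Hence $\tau_n=n/\sum_jf_j+O(1)$, and $[0,t_n]$ is covered by the first $f_i\tau_n+O(1)$ gaps. The initial gap contributes $O(1)$. Substitution in (7) proves (8). $\blacksquare$

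The weighted sum of the bounds (8) is convex in $f$. It is minimized by
$$f_i^*=\sqrt{\frac{\omega_i}{q_i+\eta\,m_i}}, \tag{9}$$
where $\eta>-\min_jq_j/m_j$ is the unique number for which $\sum_if_i^*m_i=1$. With pauses, $\eta$ is replaced by $\max\{\eta,0\}$.

### 4.3 Comparison with Age-aware Schedulers

**Theorem 3.** *Consider the heavy-traffic regime with any number of sources and any service laws of positive mean and finite second moment.*

*(a) In either variant, for every age-aware $\pi$ with finite average ages, there are admissible rates $f'$ such that $\Delta_i^{\mathrm B(f')}\le\frac53\Delta_i^\pi$ for all $i$. Moreover,*
$$W^{\mathrm B(f^*)}\le\tfrac53\inf_\pi W^\pi .$$

*(b) In the work-conserving variant, for every $\delta>0$, there is a two-source instance in which every age-agnostic scheduler has weighted average AoI at least*
$$\Big(\frac{1+\sqrt5}2-\delta\Big)\inf_\pi W^\pi .$$

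*Proof of (a).* Pass to a subsequence of $n$ along which all the bounded ratios below converge. Let $f_j$ be the limit of the expected number of source-$j$ services under $\pi$, divided by $\tau_n$. Set
$$x_j=f_jm_j,\qquad r_j=q_j/m_j,\qquad R=\sum_jf_jq_j .$$
Define $b_i\ge0$ by $R+b_i=\lim E[\sum X^2]/\tau_n$, where the sum is over the gaps of source $i$. By (7),
$$2\Delta_i^\pi\ge2m_i+R+b_i . \tag{10}$$
We derive two constraints on the $b_i$, and then use them to choose $f'$.

*Step 1: not all the $b_i$ can be small.* For $j\ne i$, sum $a_i(t)$ over the starts of source-$j$ services. Let $P_{ij}$ be the limit of the expectation of this sum divided by $\tau_n$. Integrating $a_i(t)$ over the services gives
$$b_i\ge2\sum_{j\ne i}m_jP_{ij}. \tag{11}$$

The process $\min\{a_i(t),a_j(t)\}$ grows at unit rate. It drops by at most $a_i(t)$ when a source-$j$ service starts, and by at most $a_j(t)$ when a source-$i$ service starts. Its expected final value is $o(\tau_n)$. Hence $P_{ij}+P_{ji}\ge1$.

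Put $d_i=b_i+m_i$. By (11), every set $J$ of sources satisfies
$$\sum_{i\in J}m_id_i\ge\Big(\sum_{i\in J}m_i\Big)^2. \tag{12}$$
Taking $J=\{i:d_i<y\}$ gives
$$\sum_im_i(y-d_i)^+\le\frac{y^2}4=\frac12\int_0^\infty(y-u)^+du .$$
Every continuous, convex, nonincreasing function $G$ on $[0,\infty)$ with bounded support is a nonnegative mixture of the functions $u\mapsto(y-u)^+$. Every such $G$ therefore satisfies
$$\sum_im_iG(d_i)\le\frac12\int_0^\infty G(u)\,du . \tag{13}$$

*Step 2: a small $b_i$ requires a large $f_i$.* Treat each source as a class. If pauses are permitted, add a class for them, with time fraction $1-\sum_{j\le N}x_j$ and $r$-value zero. Number the classes $1,\ldots,L$ so that $r_1\ge\dots\ge r_L$.

Partition $[0,1]$ into consecutive intervals of lengths $x_1,\ldots,x_L$, and let $r(u)=r_j$ on the $j$th interval. Then $R=\int_0^1r(u)\,du$. Define
$$h(u)=\begin{cases}1/12,&0\le u<3/50,\\ 1/2,&3/50\le u<7/30,\\ 3/4,&7/30\le u\le1,\end{cases}\qquad K=\int_0^1h(u)r(u)\,du .$$
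Direct computation gives $\int_0^1\sqrt{h(u)}\,du=0.8038\ldots>4/5$, and
$$\Phi(x):=\int_0^x\Big(\frac53-h(u)\Big)du=\min\Big\{\frac{19x}{12},\ \frac{7x}6+\frac1{40},\ \frac{11x}{12}+\frac1{12}\Big\}. \tag{14}$$
In particular, $\Phi(1)=1$.

Let $y_j$ be the average of $\sqrt h$ over the $j$th interval, or zero if that interval is empty. Then $y_j^2\le3/4$ and $\sum_jx_jy_j>4/5$. Jensen's inequality gives $\sum_jx_jr_jy_j^2\le K$.

For a gap of source $i$, let $Y$ be its length when time spent in class $j$ is counted with weight $y_j$. Write $Y^2$ as a double integral, and separate the pairs of instants that lie in the same service. This gives
$$Y^2\le\sum_ky_{j(k)}^2S_k^2+\frac34\Big(X^2-\sum_kS_k^2\Big),$$
where $k$ runs over the services in the gap, $S_k$ is the service time, and $j(k)$ is the source served.

Hence $\limsup E[\sum Y^2]/\tau_n\le K+3b_i/4$. Also, $E[\sum Y]/\tau_n\to\sum_jx_jy_j$, and the expected number of gaps is $f_i\tau_n+o(\tau_n)$. The Cauchy–Schwarz inequality now gives
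$$f_i\Big(K+\frac34b_i\Big)\ge\frac{16}{25}. \tag{15}$$
In particular, all $f_i$ are positive, and so is $K$.

*Step 3: new rates.* Set
$$f_i'=\frac1{K+\frac53b_i+\frac43m_i}.$$
We claim that every set $J$ of sources satisfies
$$\sum_{i\in J}m_if_i'\le\Phi\Big(\sum_{i\in J}x_i\Big). \tag{16}$$
We check the three linear bounds in (14). The first follows from (15), which gives $f_i'\le\frac{25}{16}f_i\le\frac{19}{12}f_i$.

For the other two, let $\alpha\in\{7/6,\,11/12\}$ and $z=16\alpha/25$. Define
$$G_z(u)=\Big(\frac1{K+\frac53u}-\frac z{K+\frac34u}\Big)^+ .$$
Then
$$f_i'-\alpha f_i\le\frac1{K+\frac53b_i+\frac43m_i}-\frac z{K+\frac34b_i}\le G_z(d_i). \tag{17}$$
The first inequality is (15). For the second, replace the two denominators by $K+\frac53d_i$ and $K+\frac34d_i$. This lowers the two fractions by
$$\frac{m_i/3}{(K+\frac53b_i+\frac43m_i)(K+\frac53d_i)}\qquad\text{and}\qquad\frac{3zm_i/4}{(K+\frac34b_i)(K+\frac34d_i)},$$
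respectively. The second amount is the larger, because $3z/4>1/3$ and its denominator is smaller.

The function $G_z$ is positive exactly on $[0,K\beta)$, where $\beta=(1-z)/(5z/3-3/4)$. On this interval, the ratio $\varrho=(K+\frac34u)/(K+\frac53u)$ satisfies $\varrho>z>9/20$. Hence $\varrho^3\ge z(9/20)^2$, which is equivalent to $G_z''\ge0$. Thus $G_z$ is convex and nonincreasing, and (13) applies. Its right side is
$$\frac12\int_0^\infty G_z(u)\,du=\frac3{10}\ln\Big(1+\frac{5\beta}3\Big)-\frac{2z}3\ln\Big(1+\frac{3\beta}4\Big).$$
For $\alpha=7/6$ and $\alpha=11/12$, this equals, respectively,
$$\frac3{10}\ln\frac{165}{89}-\frac{112}{225}\ln\frac{616}{445}=0.0233\ldots<\frac1{40},$$
$$\frac3{10}\ln\frac{165}{41}-\frac{88}{225}\ln\frac{484}{205}=0.0817\ldots<\frac1{12}.$$
Multiplying (17) by $m_i$ and summing over $J$ proves (16).

*Step 4: performance of the new rates.* By (16), the time fractions $x_i'=m_if_i'$ sum to at most 1. Give the remainder to class $L$. This either defines the pause fraction or increases $f_L'$, and makes the rates admissible.

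For every $l\le L$, we now have $\sum_{j\le l}x_j'\le\Phi(\sum_{j\le l}x_j)$. With $r_{L+1}=0$, summation by parts gives
$$\sum_jf_j'q_j=\sum_{l=1}^L(r_l-r_{l+1})\sum_{j\le l}x_j'\le\int_0^1r(u)\Phi'(u)\,du=\frac53R-K .$$
By (8) and (10),
$$2\Delta_i^{\mathrm B(f')}\le2m_i+\Big(K+\frac53b_i+\frac43m_i\Big)+\frac53R-K=\frac53(2m_i+b_i+R)\le\frac{10}3\Delta_i^\pi .$$
We have in fact bounded the right side of (8). Since $f^*$ minimizes its weighted sum, the statement for $\mathrm B(f^*)$ follows.

*Proof of (b).* Let $y=(\sqrt5-1)/2$, and let $\varepsilon>0$ be small. A source-1 service lasts $y/\varepsilon$ with probability $\varepsilon^2$, and zero otherwise. A source-2 service lasts 1 with probability $\varepsilon$, and zero otherwise. Thus $m_1=y\varepsilon$, $q_1=y^2$ and $m_2=q_2=\varepsilon$.

Let $\pi$ serve source 1 once, then serve source 2 until a service of positive length occurs, and repeat. Each source-1 gap is one source-1 service time plus 1. By (7),
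$$2\Delta_1^\pi=1+y^2+O(\varepsilon).$$
The average age $\Delta_2^\pi$ is finite.

For an age-agnostic scheduler, condition on its sequence of decisions. The second moment of a gap is then its squared mean plus the sum of its service variances. Let $f_1,f_2$ be subsequential limits of the service rates, so that $f_1m_1+f_2m_2=1$. Formula (7) and the Cauchy–Schwarz inequality give
$$2\Delta_1\ge\frac1{f_1}+f_1y^2(1-\varepsilon^2)+(1-\varepsilon)(1-f_1y\varepsilon)\ge1+2y-O(\varepsilon),$$
uniformly over such schedulers. Finally, $(1+2y)/(1+y^2)=(1+\sqrt5)/2$. Choose $\varepsilon$ small, and then $\omega_2$ small. $\blacksquare$

### 4.4 Using the Heavy-traffic Design at Finite Loads

Consider the Poisson system of Section 3.5, but permit idling and let $t_n$ be the end of the $n$th service. Run $\mathrm B(f^*)$ with pauses. If the selected source has no new packet, the server idles for one independent service time of that source, as in [7], and this counts as a service.

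**Corollary 2.** *For all Poisson arrival rates, this scheduler has weighted average AoI at most $8/3$ times the infimum over all causal non-preemptive age-aware schedulers, including those that idle. Its parameters do not depend on the arrival rates.*

*Proof.* Let $W^*$ be that infimum, and let $W_\infty^*$ be the heavy-traffic infimum with pauses. A heavy-traffic scheduler can simulate the arrivals privately, copy any finite-load scheduler, and send fresher packets. Hence $W_\infty^*\le W^*$.

The service starts of $\mathrm B(f^*)$ are independent of the arrivals. Given the schedule, the freshest source-$i$ packet at such a start has mean age at most $1/\lambda_i$. Theorem 3 and (6) give
$$W^{\mathrm B(f^*)}\le\sum_i\frac{\omega_i}{\lambda_i}+\frac53W_\infty^*\le\frac83W^*.\qquad\blacksquare$$

## 5 Numerical Examples

### 5.1 Effect of Variability and Traffic Mix

Theorems 1 and 2 give the following exact prices, rounded to three decimals.

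| Durations | $c^2\le0.01$ | $c^2\le0.1$ | exponential | $c^2\le1$ | $c^2\le10$ | arbitrary |
|---|---|---|---|---|---|---|
| Price | 1.219 | 1.785 | 2.058 | 3.414 | 4.725 | 5 |

Two observations follow.

- The shape of the duration law matters. Exponential durations have $c=1$, but their price is well below the worst case for $c=1$.
- Large Markovian systems lose little when the order of events is visible. For sources that supply $10\%$, $1\%$ and $0.1\%$ of the arrivals, Corollary 1(b) gives factors of at most $1.548$, $1.152$ and $1.046$, at every load.

### 5.2 Asymmetric Network in Heavy Traffic

The asymmetric example of [2] has weights $(0.8,0.2)$ and exponential service rates $(4,1)$. In the work-conserving variant, (9) gives $\eta\approx-0.0655$ and $f^*\approx(2.714,\,0.322)$. Lemma 1 then bounds the weighted average AoI of the bucket scheduler by $1.350$. The best probabilistic scheduler, evaluated with the heavy-traffic formula of [2], attains approximately $1.383$.

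## 6 Conclusions

We determined the price of age-agnostic scheduling for centrally controlled semi-Markov systems whose event records identify packet generation epochs. It equals 5 in general and $1/(1-\sqrt{1-2/e})$ for exponential durations. The conversion preserves the law of the record, so it also gives guarantees for work-conserving SBPSQ servers with Poisson arrivals at every load.

For one work-conserving server in heavy traffic, a bucket scheduler achieves $5/3$, about $3\%$ above the golden-ratio lower bound for all age-agnostic schedulers. The exact constant for that model remains open, and we do not claim that the finite-load factors 6 and $8/3$ are tight. Networks in which each server sees only its own events are a further open case.
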